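# LIMITS TO THE EXACTNESS OF CONFIDENCE SETS FOR PARAMETRIC FUNCTIONS IN NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

How close to its nominal level can the coverage probability of a useful confidence set be in nonlinear regression with normal errors? The question is answered for the mean response of an exponential decay curve at a point inside a replicated design, with unknown variance. Let $d$ be the dimension over the rationals of the span of the differences of the inputs. Under arithmetic conditions which hold for almost all inputs, coverage cannot be exactly nominal for an informative set. The least coverage error of an asymptotically efficient set, on a compact parameter region, is $\exp\{-\exp(n^{d/4+o(1)})\}$. The sets attaining this rate need not be intervals. For the time of maximum yield in Gallant's chemical reaction example, no fixed design admits an informative set with exactly nominal coverage. On replications of Gallant's design, a coverage error of $\exp(-n^{C})$, for an absolute constant $C$, already precludes consistency.

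## Key Words

Nonlinear regression; Confidence sets; Similar tests; Coverage error; Polynomial statistics; Diophantine approximation

## 1. Introduction

An interval for a parametric function in linear regression can be both efficient and of exactly known coverage. In nonlinear regression one of these properties is customarily given up. Gallant (1978) sought to remove the error in asymptotic probability statements by the use of explicit statistics. He projected an exact region of Hartley (1964) to obtain an interval for the time at which the yield of a reaction is greatest. Its coverage is at least the nominal level, but in his sample it was 38% longer than the asymptotic interval. It is natural to ask how far the excess coverage and the excess length can be removed together.

Higher order asymptotic theory gives part of an answer. The modified likelihood root has error $O(n^{-3/2})$ (Barndorff-Nielsen 1986). Series inversion and bootstrap iteration reach any fixed power of $1/n$ (Withers 1989; Lee and Young 2005). Tests of exactly constant size are available when a hypothesis imposes a polynomial constraint on an exponential family (Wijsman 1958; Linnik 1968), although curved families can also be complete (Messig and Strawderman 1993). The impossibility results of Gleser and Hwang (1987) and Bei and Navjeevan (2026) arise from a loss of identification or a vanishing gradient. The problems considered here are regular, and their hypotheses are transcendental.

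The problem is set up in the next section. Section 3 gives matching upper and lower bounds for an exponential decay curve. The attainable error is doubly exponentially small, and its order depends on the arithmetic of the design. Section 4 gives lower bounds for Gallant's example, and Section 5 records the limitations of the results. Formal statements and proofs are in the Appendix.

## 2. The Structure of the Problem

Each of $k\ge2$ distinct inputs is replicated $r$ times, so that $n=kr$ and

$$y_{ij}=f(x_i,\theta)+e_{ij}\qquad(i=1,\dots,k;\ j=1,\dots,r).$$

The errors are independent normal with mean zero and unknown variance $\sigma^2$. Fix $0<\alpha<1$ and a compact set $K$ of values of $(\theta,\sigma)$ with nonempty interior. The *coverage error* of a confidence set $\hat G$ for $g(\theta)$ is

$$\sup_K\,\bigl|P\{g(\theta)\in\hat G\}-(1-\alpha)\bigr| .$$

Randomized sets are allowed. Except in Sections 4 and A.4,

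$$f(x,\theta)=\theta_1e^{-\theta_2x}\quad(\theta_1>0),\qquad g(\theta)=f(x_0,\theta).$$

Thus $g$ is the amount of the initial substance remaining at time $x_0$ in a first order reaction.

Let $\omega$ be the vector with elements $\omega_i=x_i-x_0$. Let $d$ be the dimension over the rationals of the span of the differences $x_i-x_1$. Two conditions are used.

**Condition A.** The point $x_0$ lies strictly between the smallest and largest inputs, and $x_0-x_1$ is not a rational combination of the $x_i-x_1$.

**Condition B.** For some $0\le\epsilon<1$ and $c>0$, every integer vector $q$ with $q'\omega\ne0$ satisfies $|q'\omega|\ge c|q|^{-d-\epsilon}$.

Gallant's inputs $.25,\ .5,\ 1,\ 1.5,\ 2,\ 4$ with $x_0=\sqrt2$ satisfy both conditions with $d=1$ and $\epsilon=0$. By the Borel–Cantelli lemma, they hold for every $\epsilon>0$ in two further cases:

- any rational design and almost every interior $x_0$, with $d=1$;
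- almost every design and interior $x_0$, with $d=k-1$.

An explicit efficient estimator is available. Let $\bar y$ be the vector of group means and $t$ the pooled within-group variance. For a positive $k$-vector $y$, regress $\log y$ on the vector $\mathbf 1$ of ones and on $\omega$, with weights $y_i^2$, and write

$$\log y=D(y)\mathbf 1-\beta(y)\,\omega+\eta(y).$$

Then $D=a'\log y$, where $a=a(y)$ satisfies $a'\mathbf 1=1$ and $a'\omega=a'\eta=0$. Put $v^2=\sum a_i^2/y_i^2$. By the delta method, $D(\bar y)$ is asymptotically normal about $\log g$ with variance $\sigma^2v^2/r$, which is the information bound. The Wald interval is

$$W(z)=\{\psi>0:\ |D(\bar y)-\log\psi|\le z\,v(\bar y)\sqrt{t/r}\,\}.$$

Let $z_*$ be the upper $\alpha/2$ point of the normal distribution. A sequence $\hat G_r$ is called *efficient* if, for every small $\delta>0$ and uniformly on $K$,

$$P\{W(z_*-\delta)\subset\hat G_r\subset W(z_*+\delta)\}\to1 .$$

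## 3. The Attainable Accuracy

Suppose that Conditions A and B hold with $\epsilon=0$, and require a coverage error of at most $\exp\{-\exp(h_r)\}$. Theorems 1 and 2 of the Appendix give the following threshold.

- If $h_r/n^{d/4}\to0$, an efficient sequence of confidence sets meets the requirement for all large $n$.
- If $h_r/n^{d/4}\to\infty$, any sequence meeting the requirement has no local power. At interior points of $K$ it covers false values at distance $O(n^{-1/2})$ with probability tending to $1-\alpha$.

If Condition B holds for every $\epsilon>0$, the threshold lies at $n^{d/4+o(1)}$. For almost every interior $x_0$, the least coverage error of an efficient set is therefore

$$\exp\{-\exp(n^{1/4+o(1)})\}$$

on Gallant's six inputs. After almost any perturbation of these inputs it is $\exp\{-\exp(n^{5/4+o(1)})\}$.

The exponent arises as follows. When $g=1$, the monomial $\mu^q$ in the mean responses equals $e^{-\theta_2q'\omega}$. Monomials of degree about $N$ supply about $N^d$ frequencies $q'\omega$ per unit length. A combination of these exponentials with rapidly decreasing coefficients can vanish to order $L$ at $\theta_2=0$ once about $(\log L)^2$ frequencies per unit length are available. Such a polynomial can be converted into an efficient test provided $N=o(\sqrt n)$. The balance is at $\log L\approx n^{d/4}$.

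Several ingredients are borrowed. The conversion combines the differential operators of Wijsman (1958) with the equation of Stein (1972). The study of power functions at complex parameter values goes back to Linnik (1968). Divided differences of exponentials are a classical device of Hermite, and Coman and Poletsky (2010) related the smallness of polynomials on exponential curves to Diophantine approximation.

## 4. Example

In Gallant's example the response and the time of maximum yield are

$$f(x,\theta)=\frac{\theta_1(e^{-x\theta_2}-e^{-x\theta_1})}{\theta_1-\theta_2},\qquad g(\theta)=\frac{\log(\theta_1/\theta_2)}{\theta_1-\theta_2}\qquad(\theta_1>\theta_2>0).$$

Take any sample size and any positive inputs. Suppose that $\hat G$ has coverage exactly $1-\alpha$ on an open set $\Theta_0$, however small, at a single value of $\sigma$. Theorem 3 of the Appendix shows that then, at that $\sigma$,

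$$P_\theta\{\psi\in\hat G\}=1-\alpha$$

for every $\theta$ and all but countably many $\psi$ in $g(\Theta_0)$. False values are covered as often as the true one. By Fubini's theorem, the expected length of $\hat G\cap g(\Theta_0)$ is $1-\alpha$ times the length of $g(\Theta_0)$, which can be achieved without looking at the data. So the excess coverage of Gallant's interval cannot be removed entirely, even when $\sigma$ is known.

Nor is doubly exponential accuracy available here. Suppose that Gallant's design is replicated and that the coverage error on $\Theta_0$ is at most $\exp(-n^{C_0})$, where $C_0$ is an absolute constant. Theorem 4 shows that $P_\theta\{\psi\in\hat G_r\}\to1-\alpha$ for every $\theta$ and almost every $\psi$ in $g(\Theta_0)$.

## 5. Discussion

In the problem of Section 3, exact coverage costs all the information in the sample, whereas a doubly exponentially small error can cost nothing to first order.

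The sets constructed serve to locate this limit and are not proposed for routine use. They depend on $K$, and their properties are established only for large $n$. They lie between two nearly equal Wald intervals with probability tending to one, but they need not be connected, and nothing is claimed about their expected length. Whether intervals can attain the same accuracy is left open. For the time of maximum yield only lower bounds are proved, and the best value of $C_0$ is not determined.

## Appendix: Theorems and Proofs

### A.1. Preliminaries

The letters $C$ and $c$ denote positive constants which do not depend on $r$ and may change from line to line.

A confidence set yields the test $\varphi=P\{\psi\notin\hat G\mid\text{data}\}$ of $g=\psi$. Fix $\sigma$, let the vector $\mu$ of mean responses be unrestricted, and put $F(\mu)=\mathcal E_\mu\varphi-\alpha$. The normal integral defines $F$ as an entire function on $\mathbb C^k$, and completing the square gives

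$$|F(\mu)|\le\exp\{r|\operatorname{Im}\mu|^2/(2\sigma^2)\}.\tag{1}$$

Two classical facts about a holomorphic function $H$ with $|H|\le1$ are used (see Ransford 1995).

*Two constants.* If $|H|\le e^{-L}$ on a segment inside the domain, then $|H(z)|\le e^{-\varpi(z)L}$, where $\varpi$ is the harmonic measure of the segment. The function $\varpi$ is bounded away from zero on compact subsets of the domain. It is $1-O(\sqrt\delta)$ within distance $\delta$ of the segment.

*Three circles.* If the domain contains a disc of radius $\rho_3$, and $|H|\le e^{-L}$ on the concentric disc of radius $\rho_1$, then on the concentric disc of intermediate radius $\rho_2$,
$$\log|H|\le-L\log(\rho_3/\rho_2)/\log(\rho_3/\rho_1).$$
For radii in the ratio $1:2:3$ the right side is at most $-L/3$.

Define

$$\lambda_-=\frac{d(1-\epsilon)}{4(1+d\epsilon)},\qquad\lambda_+=\frac{d+\epsilon}{4(1-\epsilon)} .$$

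Both equal $d/4$ when $\epsilon=0$.

**Lemma 1.** Under Conditions A and B the following hold for all large $H$.

(i) For each $p\in\mathbb R^k$ there is $q\in\mathbb Z^k$ with $|q-p|\le H$ and $|(q-p)'\omega|\le CH^{-4\lambda_-}$.

(ii) For each real $\phi$ there is a real $s$ with $|s|\le CH^{4\lambda_+}$ and $|e^{-is\omega_j}-e^{i\phi}|\le1/H$ for all $j$.

*Proof:* Let $\zeta\in\mathbb R^{d+1}$ consist of $\omega_1$ followed by a basis of the additive group generated by the $x_j-x_1$. Its elements are rationally independent integer combinations of the $\omega_j$. Hence $|m'\zeta|\ge c|m|^{-d-\epsilon}$ for nonzero integer vectors $m$.

For large $Y$, the convex body $\mathcal B=\{m:|m|\le Y,\ |m'\zeta|\le Y^{-d}\}$ has volume at least $c$ and first successive minimum at least $cY^{-\epsilon}$. Minkowski's theorem bounds the product of the volume and all the minima by $2^{d+1}$. Mahler's theorem bounds the product of the first minimum of $\mathcal B$ and the last minimum of its polar $\mathcal B^*$ by $(d+1)!$ (Cassels 1959, Ch. VIII). The last minima of $\mathcal B$ and $\mathcal B^*$ are thus at most $CY^{d\epsilon}$ and $CY^\epsilon$. It follows that the integer translates of $CY^{d\epsilon}\mathcal B$ cover $\mathbb R^{d+1}$, as do those of $CY^\epsilon\mathcal B^*$.

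For (i), round $p$ to an integer vector $q_0$, so that $s=(p-q_0)'\omega$ is bounded. The first covering, applied to $s\zeta/|\zeta|^2$, gives an integer $m$ with $|m|\le CY^{1+d\epsilon}$ and $|m'\zeta-s|\le CY^{-d(1-\epsilon)}$. Write $m'\zeta=q_1'\omega$ with $q_1$ integral and $|q_1|\le C|m|$. Take $q=q_0+q_1$ and $Y^{1+d\epsilon}=cH$.

For (ii), note that $\mathcal B^*\subset\{s\zeta+u:|s|\le Y^d,\ |u|\le1/Y\}$. Apply the second covering to $(-\phi/2\pi,0,\dots,0)$ with $Y^{1-\epsilon}=CH$. Each $\omega_j$ is $\omega_1$ plus an integer combination of the other elements of $\zeta$, which gives the claim. ∎

### A.2. The Lower Bound

**Theorem 1.** Assume Condition A. Fix $\sigma$, a value $\psi>0$, and a nondegenerate interval $I$. Let $\varphi_r$ be tests, and let $\varepsilon_r$ be the supremum of $|\mathcal E_\theta\varphi_r-\alpha|$ over $g(\theta)=\psi$, $\theta_2\in I$.

(a) If $\varepsilon_r=0$, then $\mathcal E_\theta\varphi_r=\alpha$ for every $\theta$.

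(b) Suppose that Condition B holds and that $\varepsilon_r\le\exp\{-\exp(h_r)\}$ with $h_r/r^{\lambda_+}\to\infty$. Then $\mathcal E_\theta\varphi_r\to\alpha$ along every sequence of parameter values with $\theta_2$ bounded and $g(\theta)=\psi+O(r^{-1/2})$.

*Proof:* Let $\mu(\beta)$ have elements $\psi e^{-\beta\omega_j}$. Every mean vector of the model has the form $e^z\mu(\beta)$ with $z$ and $\beta$ real.

In case (a), the entire function $F(\mu(\beta))$ vanishes identically. By Kronecker's theorem, $e^{i\phi}\mu(\beta)$ is a limit of points $\mu(\beta+is)$ for every real $\phi$. So $F(e^z\mu(\beta))$ vanishes for imaginary $z$, and hence for all $z$.

In case (b), let $\gamma\to\infty$ slowly and take $H=\gamma\sqrt r$ in Lemma 1(ii). Denote the bound on $|s|$ there by $\ell^2$. Then $\ell=C\gamma^{2\lambda_+}r^{\lambda_+}=o(h_r)$. By (1), $|F(\mu(\beta))|\le\exp(e^{C\ell})$ on the strip $|\operatorname{Re}\beta|\le3\ell$. Divide the function by this bound.

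By the two constants theorem, the logarithm of the modulus of the quotient is at most $-ce^{h_r}$ on the unit disc. Three circles of radii $1,\ell,3\ell$ bound it by $-ce^{h_r}/\ell$ on $|\beta|\le\ell$. Each further application, with radii $\ell,2\ell,3\ell$, moves this disc by $\pm i\ell$ and loses a factor of at most 3. After at most $\ell+1$ steps in either direction,

$$\log|F(\mu(\beta))|\le e^{C\ell}-e^{h_r-C\ell}\to-\infty\qquad(|\operatorname{Re}\beta|\le\ell/2,\ |\operatorname{Im}\beta|\le\ell^2).$$

Let $\beta_r$ be real and bounded. By (1), the functions $u\mapsto F(\mu(\beta_r)+u/\sqrt r)$ are uniformly bounded on compact subsets of $\mathbb C^k$, and therefore equicontinuous there. For real $\phi$, Lemma 1(ii) places $e^{i\phi/\sqrt r}\mu(\beta_r)$ within $o(r^{-1/2})$ of some $\mu(\beta_r+is)$ with $|s|\le\ell^2$. So the locally bounded entire functions $F(e^{z/\sqrt r}\mu(\beta_r))$ tend to zero for imaginary $z$. By Vitali's theorem they tend to zero uniformly on compact sets. ∎

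### A.3. Construction of the Confidence Sets

The first step is an exponential sum with a zero of very high order and rapidly decreasing coefficients.

**Lemma 2.** Let $R\ge3$ and $\ell\ge\log R$ be integers, and put $T=\ell\log R$ and $L=2\ell(R-1)$. There are points $m_1<\dots<m_L$ with the following property. If $|s_j-m_j|\le1/(4T)$ for all $j$, then $|s_j|\le R$, and there are $c_j>0$ such that

$$\sum_jc_j=2,\qquad\sum_j(-1)^jc_js_j^{\,i}=0\quad(0\le i\le L-2),\qquad c_j\le e^{-\ell(|s_j|-C)} .$$

Here $C$ is absolute.

*Proof:* The density $\rho(s)=\ell\int_1^R1\{|s|<u\}\,du/u$ on $[-R,R]$ has mass $L$ and maximum $T$. Divide $[-R,R]$ into $L$ consecutive cells of mass one, and let $m_j$ be their midpoints. Each cell has length at least $1/T$. So $s_j$ lies in the $j$th cell, and the $s_j$ are at least $1/(2T)$ apart.

Take $c_j$ proportional to $\prod_{i\ne j}|s_j-s_i|^{-1}$, with sum 2. The moment equations hold because a divided difference on $L$ points annihilates polynomials of degree at most $L-2$.

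The function $s\mapsto\log\max\{|s_j-s|,1/(2T)\}$ has variation at most $2\log(4RT)$ on $[-R,R]$. Its sum over the $s_i$ differs from its integral against $\rho$ by no more than this variation. Removing the truncation changes the integral by at most 1. Since $\log(RT)\le C\ell$,

$$-\log c_j=\text{const}+\Pi(s_j)+O(\ell),\qquad\Pi(s)=\int\log|1-s/u|\,\rho(u)\,du .$$

By Fubini's theorem,

$$\Pi(s)=\ell\int_1^RV(|s|/u)\,du,\qquad V(x)=(1+x)\log(1+x)+(1-x)\log|1-x| .$$

The function $V$ increases from $V(0)=0$, with $V(1)>1$ and $V(x)\le2x^2$ on $[0,1]$. Thus $\Pi(s)\ge\ell(|s|-1)$ for $|s|\le R$, and $\Pi(s)\le2\ell$ for $|s|\le1$. Some $s_i$ lies in $[-1,1]$, and its coefficient is at most 2. Comparing $c_j$ with that coefficient gives the bound. ∎

For the rest of this section assume Conditions A and B. Let $0\le h_r=o(r^{\lambda_-})$ and put

$$R=\lceil re^{h_r}\rceil,\qquad N=\sqrt r/\gamma,\qquad\ell=\lceil\gamma^2\log R\rceil .$$

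Here $\gamma\to\infty$ so slowly that $\gamma\le\log r$ and $\gamma^{2+8\lambda_-}(\log R)^2=o(r^{2\lambda_-})$. With $H=N/\gamma$, Lemma 1(i) then has accuracy better than $1/(4T)$ for large $r$.

Call the vectors with elements $e^{-\beta\omega_i}$, $\beta$ real, *null points*. They are the mean vectors for which $g=1$.

**Lemma 3.** Fix $p\in\mathbb R^k$ with $p'\omega=0$. There are a fixed vector $p_0$ and, for large $r$, real polynomials $A,B,E$ in $k$ variables with the following properties.

(a) Each of $A$ and $B$ has positive coefficients with sum in $[1/2,1]$. Their exponent vectors are $N(p_0+p)+O(N/\gamma)$ and $Np_0+O(N/\gamma)$, respectively.

(b) The degree of $E$ is at most $CR$, and $|E(z)|\le R^{-\gamma N/4}$ for complex $z$ with $\max_i|z_i|\le R$.

(c) At null points, $|A-B+E|\le e^{-\gamma R}$, uniformly for $\beta$ in any fixed bounded set.

*Proof:* Since $\omega$ has elements of both signs, there is $p_0$ orthogonal to $\omega$ with all elements above $1+|p|+1/|\omega|$. Apply Lemma 1(i), with $H=N/\gamma$, to

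$$(N+|m_j|)\,p_0+Np\,1\{j\text{ even}\}+m_j\,\omega/|\omega|^2 .$$

This gives vectors $q_j$ of nonnegative integers such that $s_j=q_j'\omega$ is within $1/(4T)$ of $m_j$, and $|q_j|\le C(N+|s_j|)$. With the coefficients of Lemma 2, write

$$\sum_j(-1)^jc_jz^{q_j}=A-B+E .$$

Here $E$ collects the terms with $|s_j|>N/\gamma$, and $A$ and $-B$ collect the remaining even and odd terms.

A term of $E$ has degree at most $C\gamma|s_j|$ and coefficient at most $R^{-\gamma^2|s_j|/2}$ in modulus. On the polydisc of radius $R$ it is therefore at most $R^{-\gamma N/3}$. There are at most $L\le R^2$ terms, which gives (b). The even $c_j$ sum to one, as do the odd, and (a) follows.

At a null point the polynomial equals $\sum(-1)^jc_je^{-\beta s_j}$. By Taylor's theorem its modulus is at most $2e^{R|\beta|}(R|\beta|)^{L-1}/(L-1)!$. Since $L-1\ge\ell R$ and $\ell\ge\gamma\to\infty$, this gives (c). ∎

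Choose an affine basis $p_1,\dots,p_{k-1}$ of $\{p:p'\omega=0,\ p'\mathbf 1=1\}$, and write $a(y)=\sum b_i(y)p_i$ with $\sum b_i=1$. Let $\Delta(y)>0$ be the determinant of the normal equations of the weighted regression in Section 2. Then $\Delta$ and the $\Delta b_i$ are fixed polynomials. Let $A_i,B_i,E_i$ be given by Lemma 3 for $p_i$, and define the polynomials

$$P=\sum_i\Delta b_i(A_i-B_i)\prod_{j\ne i}(A_j+B_j),\qquad Q=\sum_i\Delta b_iE_i\prod_{j\ne i}(A_j+B_j),$$

$$M=\tfrac12N\Delta\prod_j(A_j+B_j).$$

The degree of $P$ is at most $CN$, and that of $Q$ is at most $CR$. On a fixed compact subset of the positive orthant, $A_i$, $B_i$ and $M$ lie between $e^{-CN}$ and $e^{CN}$. For large $r$,

$$|Q(z)|\le R^{-N}\ \text{ if }\max_i|z_i|\le R,\qquad|P+Q|\le e^{-2R}\ \text{ at null points with }\beta\text{ bounded}.\tag{2}$$

Set aside the first two replicates. From here on, $\bar y$ and $t$ are computed from the other $r-2$, which does not affect the definition of efficiency. Put $\tau^2=1/(r-2)$ and $\nu=k(r-3)$, and note that $N\tau\to0$. Define commuting operators on functions of $(y,t)$ by

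$$(Jh)(y,t)=t\int_0^1h(y,tu^{2/\nu})\,du,\qquad X_i=y_i-\tau^2J\,\partial/\partial y_i .$$

Weighting by $t$ changes the law of $\nu t/\sigma^2$ from $\chi^2_\nu$ to $\chi^2_{\nu+2}$. Multiplication by an independent Beta$(\nu/2,1)$ variable changes it back. Hence $\mathcal EJh=\sigma^2\mathcal Eh$, the functions being evaluated at $(\bar y,t)$. Integration by parts in $\bar y$ then gives $\mathcal EX_ih=\mu_i\mathcal Eh$. So, for smooth $\chi$ of compact support,

$$\mathcal E[P(X)\chi]=P(\mu)\,\mathcal E\chi .\tag{3}$$

Since $J$ commutes with the operations in $y$, the usual Hermite expansion applies. With $u$ a multi-index and $\nabla^2$ the Laplacian in $y$, it reads

$$P(X)\chi=\sum_{u,j}\frac{(-\tau^2)^{|u|+j}}{u!\,j!\,2^j}\,(\partial^u\nabla^{2j}P)\;J^{|u|+j}\partial^u\chi .\tag{4}$$

To choose $\chi$, let $\Psi$ be an even entire function, real on the real axis and bounded on horizontal strips, with standard normal mean $\alpha$. Put

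$$S(z)=\int_0^\infty\{\Psi(z+u)-\alpha\}e^{-zu-u^2/2}\,du .$$

Then $zS-S'=\Psi-\alpha$, and $S$ is odd because $S(0)=0$. The integral shows that $S$ is $O(1/(1+|z|))$ on horizontal strips. By Cauchy's inequality the same is true of $S'$ and $S''$.

Let $0\le\kappa(y,t)\le1$ be a fixed smooth function with compact support in $(0,\infty)^{k+1}$ and with $|\partial^u\kappa|\le C^{|u|+1}(u!)^2$. Such a function can be chosen equal to one on any given compact subset. For a constant $\Lambda\ge1$ define

$$Z=\frac{P}{\tau\sqrt t\,vM},\qquad w=\exp\Bigl(-\frac{\eta'\eta}{\Lambda^2\tau^2}\Bigr),\qquad\chi=\frac{\kappa\,w\,S(Z)}{\tau\sqrt t\,vM}.$$

Let $Z_0=D/(\tau\sqrt t\,v)$ be the Wald statistic for $g=1$.

**Lemma 4.** (a) Consider any sequence of points in the support of $\kappa$ with $\eta=O(\tau)$ as $r\to\infty$. If $Z_0$ is bounded, then $Z-Z_0\to0$. If $|Z_0|\to\infty$, then $|Z|\to\infty$.

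(b) With $C$ independent of $\Lambda$,

$$\limsup_{r\to\infty}\ \sup_{y\in\mathbb R^k,\ t>0}\bigl|P(X)\chi-\kappa w\{\Psi(Z)-\alpha\}\bigr|\le C/\Lambda .$$

*Proof:* Only $y$ in a fixed compact subset of the positive orthant need be considered. Put $\xi_i=N^{-1}\log(A_i/B_i)$, so that

$$\tilde D:=P/M=(2/N)\sum_ib_i\tanh(N\xi_i/2).$$

The gradient of $\log A_i$ with respect to $\log y$ is a weighted mean of the exponent vectors of $A_i$, and likewise for $B_i$. So the gradient of $\xi_i$ with respect to $\log y$ is $p_i+O(1/\gamma)$. By Lemma 3, $\xi_i=o(\tau)$ at null points with $\beta$ bounded. Therefore

$$\xi_i=D+p_i'\eta+o(|D|+|\eta|+\tau).$$

Also $\tilde D=O(1/N)$, $\nabla\tilde D=O(1)$ and $\nabla\log M=O(N)$.

Suppose that $\eta=O(\tau)$. If $D=O(\tau)$, then $N\xi_i\to0$, and $a'\eta=0$ gives $\tilde D=D+o(\tau)$. In this case, moreover,

$$\nabla\tilde D=(a_j/y_j)_j+o(1),\qquad\nabla P/M=(a_j/y_j)_j+o(1).\tag{5}$$

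If $|D|/\tau\to\infty$, then $\xi_i=D(1+o(1))$. Hence $\tilde D=(2/N)\tanh(ND/2)(1+o(1))$, and $|\tilde D|/\tau\to\infty$. This proves (a).

For (b), consider first the terms of (4) with $|u|+2j\ge2$. The absolute values of the monomials of $P$ sum to at most $CM/N$, so

$$|\partial^uP|\le(CN)^{|u|}\,CM/N .$$

Move $y$ within a complex polydisc of radius $c\tau$. Each monomial of $A_i$ and $B_i$ is multiplied by $1+O(cN\tau)$. Since the coefficients are positive, so are $A_i$ and $B_i$ themselves. For small $c$, then, $Z$ moves by at most one, $w$ stays bounded, and $|M|$ changes by a bounded factor. For $|u|\le CN$ one has $u!\le\tau^{-|u|}$. Cauchy's inequality and Leibniz's rule now give

$$|\partial^u\chi|\le u!\,(C/\tau)^{|u|}\,C/(\tau M)\qquad(|u|\le CN).$$

From the definition of $J$, $\sup_tt^{i-1}|Jh|\le2\sup_tt^i|h|$ for $i\le\nu/4$. Hence $\sup_t|J^ih|\le C^i\sup_t|h|$ when $i\le CN$ and $h$ vanishes off the support of $\kappa$. The $(u,j)$ term of (4) is thus at most $C(CN\tau)^{|u|+2j}/(N\tau)$. The terms with $|u|+2j\ge2$ sum to $O(N\tau)$.

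The term of order zero is $P\chi=\kappa wZS(Z)$.

The terms of order one sum to $-Jh$, where $h=\tau^2(\nabla P)'\nabla\chi$. This function has the form $h_1S(Z)+h_2S'(Z)$, where $h_1$, $h_2$ and their $t$-derivatives are uniformly bounded. Since $ZS'(Z)$ and $ZS''(Z)$ are bounded, $h$ is uniformly Lipschitz in $t$. It vanishes for $t$ above a fixed $t_1$. So $Jh-th$ is $O(1/\nu)$ for $t\le2t_1$, and it is at most $Ct(t_1/t)^{\nu/2}$ in modulus for larger $t$. Thus $Jh-th\to0$ uniformly.

Using $|\nabla w|\le C/(\Lambda\tau)$, differentiation gives

$$th=\kappa w\,S'(Z)\,\frac{(\nabla P/M)'\nabla\tilde D}{v^2}+O(1/\Lambda)+O(N\tau).$$

The fraction is bounded. By (a) and (5), it tends to one along sequences on which $\eta/\tau$ and $Z$ are bounded. If either of these tends to infinity, then $wS'(Z)\to0$. The fraction may therefore be replaced by one with uniform error $o(1)$. The identity $ZS-S'=\Psi-\alpha$ completes the proof. ∎

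**Theorem 2.** Assume Conditions A and B, and let $0\le h_r=o(r^{\lambda_-})$. There is an efficient sequence of confidence sets whose coverage error on $K$ is at most $\exp\{-\exp(h_r)\}$ for all large $r$.

*Proof:* Let $[\psi_0,\psi_1]\subset(0,\infty)$ contain the values of $g$ on $K$ in its interior. Take $\kappa=1$ on a neighborhood of all points $(\mu/\psi,\sigma^2/\psi^2)$ arising from $K$ and $\psi\in[\psi_0,\psi_1]$.

Fix a small $\delta>0$. Let $\Psi_0$ be the convolution of the indicator of $\{|z|>z_*\sqrt{1+b^2}\}$ with the $N(0,b^2)$ density. Its standard normal mean is $\alpha$. Take $b$ so small that $\Psi_0\le\delta$ on $|z|\le z_*-\delta/2$ and $\Psi_0\ge1-\delta$ on $|z|\ge z_*+\delta/2$. Put $\Psi=\alpha+(1-\delta)(\Psi_0-\alpha)$.

The function $\alpha+\kappa w\{\Psi(Z)-\alpha\}$ takes values in $[\delta\alpha,\,1-\delta(1-\alpha)]$. By Lemma 4(b), for large $\Lambda$ and then large $r$, the function $\alpha+P(X)\chi$ is within $\delta/2$ of it and takes values in a fixed compact subinterval of $(0,1)$.

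From the two replicates set aside, form

$$z_j=\tfrac12(y_{j1}+y_{j2})+\tfrac i2(y_{j1}-y_{j2}).$$

These are independent complex normal variables, circularly symmetric about the $\mu_j$. Hence $\mathcal EQ(z)=Q(\mu)$ for every $\sigma$. Define

$$\varphi^\circ=\alpha+[P(X)\chi](\bar y,t)+\chi(\bar y,t)\operatorname{Re}Q(z).$$

By (3) and independence,

$$\mathcal E\varphi^\circ=\alpha+(P+Q)(\mu)\,\mathcal E\chi .$$

Since $|\chi|\le\sqrt r\,e^{CN}$, (2) gives $|\mathcal E\varphi^\circ-\alpha|\le e^{-R}$ at null points with $\beta$ bounded.

Let $\varphi$ be $\varphi^\circ$ truncated to $[0,1]$, and write $\|z\|=\max_j|z_j|$. When $\|z\|\le R$, (2) gives $\chi Q(z)=o(1)$, so no truncation occurs. Otherwise the degree bound on $Q$ and the maximum principle give

$$|\varphi-\varphi^\circ|\le|\chi Q(z)|\le(\|z\|/R)^{CR}\le e^{C\|z\|}.$$

For bounded $\mu$ and $\sigma$, the normal tail bound gives $\mathcal E|\varphi-\varphi^\circ|\le e^{-R}$. The size of $\varphi$ as a test of $g=1$ is therefore within $2e^{-R}$ of $\alpha$, uniformly for bounded $\theta_2$ and $\sigma$.

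Let $\varphi_\psi$ be this test applied to the observations divided by $\psi$. Let $U$ be uniform on $(0,1)$ and independent of $(\bar y,t,z)$. It can be computed from the direction of the within-group residual vector, so no external randomization is needed. Set

$$\hat G_r=\{\psi\in[\psi_0,\psi_1]:\ U>\varphi_\psi\}.$$

Its coverage error on $K$ is at most $2e^{-R}\le\exp\{-\exp(h_r)\}$.

Division of the observations by $\psi$ leaves $\eta$, $w$ and $\sqrt t\,v$ unchanged, and replaces $D$ by $D-\log\psi$. Also $\eta(\bar y)=O_p(\tau)$ uniformly on $K$. Enlarge $\Lambda$ if necessary. For large $r$ there is then an event of probability at least $1-\delta$ on which $w\ge1-\delta$ and, for every $\psi\in[\psi_0,\psi_1]$, the divided observations have $\kappa=1$ and $\|z\|\le R$. On this event $\eta=O(\tau)$ and $|\varphi_\psi-\Psi_0(Z)|\le3\delta$.

If also $4\delta<U<1-4\delta$, Lemma 4(a) shows that $\psi$ is retained when $|Z_0|\le z_*-\delta$ and excluded when $|Z_0|>z_*+\delta$. The Wald interval lies in $[\psi_0,\psi_1]$ with probability tending to one. So

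$$W(z_*-\delta)\subset\hat G_r\subset W(z_*+\delta)$$

with probability at least $1-10\delta$, uniformly on $K$, for large $r$. Letting $\delta$ tend to zero sufficiently slowly with $r$ proves the theorem. ∎

### A.4. The Time of Maximum Yield

Now let $f$ and $g$ be as in Section 4. Let $\mathbf m(A,b,\delta)$ be the vector with elements $Ae^{-xb}(1-e^{-x\delta})$, where $x$ runs over the inputs. The mean vectors of the model have this form, with $A=\theta_1/(\theta_1-\theta_2)>1$, $b=\theta_2$ and $\delta=\theta_1-\theta_2$.

Put $w=\log(\theta_1/\theta_2)$ and $B(w)=1/(e^w-1)$. The hypothesis $g=\psi$ is the curve

$$\mu(w)=\mathbf m\bigl(1+B(w),\ wB(w)/\psi,\ w/\psi\bigr),\qquad w>0 .$$

It extends holomorphically to the connected set $\mathbb C\setminus2\pi i\mathbb Z$.

**Theorem 3.** Let $x_1,\dots,x_n$ be any positive inputs, and fix $\sigma$. Suppose that $\psi>0$ is not a rational combination of the inputs. If a test has size exactly $\alpha$ on a nondegenerate arc of $\{g=\psi\}$, then its power is $\alpha$ at every $\theta$.

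*Proof:* Regard $F$ as an entire function on $\mathbb C^n$. By analytic continuation, $F(\mu(w))$ vanishes identically.

Fix a real $w>0$, an integer $j$ and a complex $z$. By Dirichlet's approximation theorem there are integers $l\to\infty$ along which $lx/\psi$ and $lxB(w)/\psi$ tend to zero modulo one for every input $x$. For $w_l=w+2\pi i(j+l)+z/l$ one has $B(w_l)\to B(w)$ and

$$w_lB(w_l)=2\pi il\,B(w)+(w+2\pi ij)B(w)+2\pi iz\,B'(w)+o(1).$$

Since $B'(w)\ne0$ and $z$ is arbitrary, passage to the limit shows that

$$F\bigl(\mathbf m(1+B(w),\ b,\ (w+2\pi ij)/\psi)\bigr)=0\qquad\text{for all }b\in\mathbb C,\ j\in\mathbb Z .$$

Fix $b$ and $A=1+B(w)$. The function $F(\mathbf m(A,b,\delta))$ is entire in the variables $e^{-x\delta}$. So it equals $\sum_sc_se^{-s\delta}$, where $\sum|c_s|<\infty$ and $s$ runs over the distinct nonnegative integer combinations of the inputs. Thus

$$\sum_sc_se^{-sw/\psi}e^{-2\pi ijs/\psi}=0\qquad\text{for every }j .$$

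By hypothesis the numbers $s/\psi$ are distinct modulo one. Multiply by $e^{2\pi ijs_0/\psi}$ and average over $j$ in an increasing range. Dominated convergence gives $c_{s_0}=0$ for each $s_0$. Hence $F(\mathbf m(A,b,\delta))=0$ for all $b$ and all $\delta>0$. As $w$ varies, $A$ takes every value above one, so $F$ vanishes on the whole model. ∎

For almost every $\psi$, the denominators of successive convergents of $1/(4\psi)$ eventually satisfy $q_{j+1}\le q_j^{3/2}$. Call an irrational $\psi>0$ with this property *typical*. For such $\psi$ and large $H$, some denominator $q$ lies in $[H^{2/3},H]$. Any $q$ consecutive multiples of $1/(4\psi)$ come within $2/q$ of every point modulo one. So the numbers $l/(4\psi)$ with $H\le l\le2H$ come within $H^{-1/2}$ of every point modulo one.

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Let a fixed design of positive multiples of $1/4$ be replicated $r$ times. Fix $\sigma$, and let $\psi$ be typical. If tests $\varphi_r$ have size within $\exp(-r^{C_0})$ of $\alpha$ on a fixed nondegenerate arc of $\{g=\psi\}$, then $\mathcal E_\theta\varphi_r\to\alpha$ for every $\theta$.

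*Proof:* For $w=u+iv$,

$$\operatorname{Re}\{wB(w)\}=\frac{u(e^u\cos v-1)+ve^u\sin v}{|e^w-1|^2}.$$

This is bounded below, uniformly in the positive integer $l$, on

$$\Omega_l=\{u>\tfrac12,\ |v|<100e^u\}\ \cup\ \{u>\tfrac12,\ 2\pi l-1/l<v<2\pi l+\pi\}.$$

So $\mu(w)$ is bounded on $\Omega_l$, and (1) gives $|F(\mu(w))|\le e^{Cr}$ there. By the two constants theorem, $\log|F(\mu(w))|\le Cr-cr^{C_0}$ on $|w-1|\le1/4$.

For large $l$ and $w_0\in[1,2]$, join $1$ to $w_0+2\pi il$ by the following path.

1. Go along the real axis to $u=l$, up to $v=2\pi l+\pi/2$, and left to $u=2\log l$. On this part the distance to the boundary of $\Omega_l$ is at least $u/4$.
2. Continue left to $u=w_0$. Here the distance is at least $1/2$.
3. Go down to $v=2\pi l$. Here the distance is at least $\min(1/2,\ v-2\pi l+1/l)$.

The integral along the path of the reciprocal of this distance is at most an absolute multiple of $\log l$. The path can therefore be traversed by $O(\log l)$ applications of the three circles theorem, each losing a factor of at most 3. For an absolute constant $C_1$,

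$$\log|F(\mu(w_0+2\pi il))|\le Cr-cr^{C_0}l^{-C_1}.$$

Take $C_0=10C_1+3$. For large $r$ and $r^{10}\le l\le2r^{10}$, the right side is below $-2r^2$.

Now define

$$G(w,\phi_1,\phi_2)=F\bigl(\mathbf m(1+B(w),\ wB(w)/\psi+4i\phi_1,\ w/\psi+4i\phi_2)\bigr).$$

This function is holomorphic on $\{\operatorname{Re}w>0\}\times\mathbb C^2$, has period $2\pi$ in each $\phi_j$, and is bounded by $e^{Cr}$ on each compact set. At the points $(w,\ \pi lB(w)/(2\psi),\ \pi l/(2\psi))$ it equals $F(\mu(w+2\pi il))$. Modulo the periods, these points with $w\in[1,2]$ and $r^{10}\le l\le2r^{10}$ come within $Cr^{-5}$ of every point of $\mathcal S=[1,2]\times\mathbb R^2$. To see this, choose $l$ to match $\phi_2$, and then move $w$ by $O(1/l)$ to match $\phi_1$.

Let $\Gamma$ be the maximum of $|G|$ on $\mathcal S$, and suppose that $\Gamma\ge e^{-r^2}$. If one coordinate of a point of $\mathcal S$ is moved by a complex amount of modulus at most $r^{-4}$, the two constants theorem gives

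$$|G|\le\Gamma\,(e^{Cr}/\Gamma)^{C/r^2}\le C\Gamma .$$

By Cauchy's inequality, $|\nabla G|\le Cr^4\Gamma$ on $\mathcal S$. Hence $\Gamma\le e^{-2r^2}+C\Gamma/r$, a contradiction for large $r$.

So $\Gamma<e^{-r^2}$. The two constants theorem, applied in each variable in turn, gives $\log|G|\le Cr-cr^2$ at any fixed point of the domain of $G$. Every mean vector of the model corresponds to such a point. ∎
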